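\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{Algorithm}{Algorithm}

\title{An Elementary Proof of Bootstrap Validity in Two-way ANOVA under Heteroscedasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Mondal and Kumar (2026) that the parametric bootstrap consistently estimates the null distribution of the likelihood ratio statistic for interaction in a two-way layout with unequal variances. The proof rests on one deterministic inequality: the reciprocals of $-2\log\lambda$ and of the Wald statistic differ by at most $1/n$, where $n$ is the smallest cell size. It needs no consistency of the restricted maximum likelihood estimators, no expansion of the likelihood and no central limit theorem. The bootstrap error is bounded by a nonrandom sequence tending to zero, whatever the variances and the ratios of the cell sizes, and whichever root of the likelihood equations is used. The multiple comparison test and the likelihood ratio tests for simple and treatment effects are also covered.
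\end{abstract}

\section{Introduction}

Experiments with two crossed factors often show different variability in different cells. The $F$-test is then unreliable, and the natural replacements have null distributions that depend on the unknown variances. A common remedy is to simulate critical points from a normal model with estimated variances. This is the parametric bootstrap.

Xu {\it et al.} (2013) applied it to a standardized sum of squares with estimated variances plugged in. Mondal and Kumar (2026) developed the likelihood ratio test (LRT) and a multiple comparison test (MCT). Their Theorem 1 asserts that the bootstrap is valid for the LRT of no interaction as the smallest cell size grows, and their Theorem 2 asserts the same for the MCT. The LRT is awkward to study because the restricted maximum likelihood estimators (MLEs) are not explicit and the likelihood equations can have several roots. For two samples, Drton (2008) showed that multiple roots become rare under the null hypothesis.

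The standard route to such a theorem has three stages. One proves that the restricted MLE is consistent. One then derives Wilks' theorem from a local quadratic expansion. Finally, since the bootstrap samples from an estimated parameter, one extends the limit to moving parameters, for instance by contiguity. See van der Vaart (1998, Chapter 16) and, for a recent general treatment of bootstrap LRTs, Tuvaandorj (2026). Further care is needed when the cell sizes grow at different rates. Mondal and Kumar defer their proofs to an appendix that was not available to us, so our comparison is with this standard route. None of their results is used below.

The model is
\begin{equation}\label{model}
Y_{ijk}=\mu+\alpha_i+\beta_j+\gamma_{ij}+\epsilon_{ijk};\quad k=1,\ldots,n_{ij};\ i=1,\ldots,a;\ j=1,\ldots,b,
\end{equation}
with fixed $a,b\ge2$, the usual zero-sum constraints, and independent errors $\epsilon_{ijk}\sim N(0,\sigma_{ij}^2)$, $\sigma_{ij}>0$. We write $c=(i,j)$ for a cell, $\mu_c$ for its mean, and $n=\min_c n_c\ge2$. The hypothesis that all $\gamma_{ij}$ vanish is
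\[
H_{0AB}:\ (\mu_c)\in L,\qquad L=\Big\{(\alpha_i+\zeta_j)_{i,j}:\ \alpha_i,\zeta_j\in\mathbb R,\ \sum_i\alpha_i=0\Big\}.
\]
The subspace $L$ has codimension $d=(a-1)(b-1)$ in $\mathbb R^{ab}$.

In this paper, the three stages are replaced by a finite-sample comparison. We show that $-2\log\lambda$ and the Wald statistic lie in the same short interval. The Wald statistic, in turn, differs from an exact $\chi^2_d$ variable by a factor lying between the smallest and the largest ratio of estimated to true variance. The resulting error bound has a distribution free of all unknown parameters. It therefore applies to the bootstrap sample as it stands, and no separate bootstrap limit theorem is required.

The comparison has classical sources. The ordering Wald $\ge$ LR $\ge$ score for linear hypotheses is found in Berndt and Savin (1977) and Breusch (1979), as is the device of evaluating sums of squares at the restricted and unrestricted covariance estimates. Belloni and Didier (2008) established this ordering in the Behrens--Fisher problem. With equal variances, the reciprocals of the score and Wald statistics differ by exactly the reciprocal of the total sample size; see the formulas in Engle (1984). Our inequality (\ref{key}) is an unequal-variance version of that identity, valid at every root. Bounding a Behrens--Fisher statistic by parameter-free distributions goes back to Hsu (1938), and deducing bootstrap validity from a uniform limit theorem is a familiar principle (Bickel and Freedman, 1981).

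Section \ref{sec2} derives the inequality and states the theorems for interaction effects. Section \ref{sec3} treats simple and treatment effects. The proofs of the theorems are in the Appendix. The whole proof of the main result, Theorem \ref{thm1}, consists of Section \ref{sec2.2} and Appendix \ref{app1}.

\section{Testing for Interaction Effects}\label{sec2}

Let $\bar Y_c$ be the sample mean in cell $c$, and put
\[
\hat\sigma_c^2=\frac1{n_c}\sum_{k=1}^{n_c}(Y_{ck}-\bar Y_c)^2,\qquad S_c^2=\frac{n_c}{n_c-1}\hat\sigma_c^2 .
\]
We work on the event, of probability one, that all $\hat\sigma_c^2>0$ and $(\bar Y_c)\notin L$.

\subsection{The MLEs and the likelihood equations}\label{sec2.1}

Up to a constant, the log-likelihood at means $m=(m_c)$ and variances $v=(v_c)$ is
\[
l(m,v)=-\frac12\sum_c n_c\left\{\log v_c+\frac{\hat\sigma_c^2+(\bar Y_c-m_c)^2}{v_c}\right\}.
\]
For fixed $m$ it is maximized by $v_c=\hat\sigma_c^2+(\bar Y_c-m_c)^2$. The unrestricted MLEs are thus $\bar Y_c$ and $\hat\sigma_c^2$. The function $\max_v l(m,v)$ is continuous and tends to $-\infty$ as $\|m\|\to\infty$, so MLEs $\tilde\mu\in L$ and $\tilde\sigma^2$ exist under $H_{0AB}$. They satisfy the likelihood equations
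\begin{equation}\label{lik}
\sum_c\frac{n_c(\bar Y_c-\tilde\mu_c)\,m_c}{\tilde\sigma_c^2}=0\ \text{ for all } m\in L,
\qquad
\tilde\sigma_c^2=\hat\sigma_c^2+(\bar Y_c-\tilde\mu_c)^2\ \text{ for all } c,
\end{equation}
and the likelihood ratio is
\begin{equation}\label{lr}
\lambda_{AB}=\prod_c\left(\hat\sigma_c^2/\tilde\sigma_c^2\right)^{n_c/2}.
\end{equation}

From now on, $(\tilde\mu,\tilde\sigma^2)$ in (\ref{lr}) may be \emph{any} root of (\ref{lik}) with $\tilde\mu\in L$, chosen so that $\lambda_{AB}$ is measurable. This covers the exact likelihood ratio. It also covers the limiting value of the iteration by which Mondal and Kumar compute the statistic, whether or not that iteration finds the global maximum (Appendix \ref{app4}).

\subsection{An inequality for the LR statistic}\label{sec2.2}

For a positive vector $v$, define the weighted residual sum of squares
\[
D(v)=\min_{m\in L}\sum_c\frac{n_c(\bar Y_c-m_c)^2}{v_c}>0 .
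\]
Comparing the sums term by term before minimizing gives
\begin{equation}\label{comp}
\min_c\frac{\hat\sigma_c^2}{v_c}\ \le\ \frac{D(v)}{D(\hat\sigma^2)}\ \le\ \max_c\frac{\hat\sigma_c^2}{v_c}.
\end{equation}
Let $W=D(\hat\sigma^2)$ and $R=D(\tilde\sigma^2)$ be the Wald and score statistics. Put $\rho_c=\hat\sigma_c^2/\tilde\sigma_c^2\in(0,1]$ and $\rho=\min_c\rho_c$, and write
\[
\Lambda=-2\log\lambda_{AB}=-\sum_c n_c\log\rho_c .
\]

The first part of (\ref{lik}) is the system of normal equations for $D(\tilde\sigma^2)$, so that minimum is attained at $\tilde\mu$. By the second part,
\[
R=\sum_c\frac{n_c(\bar Y_c-\tilde\mu_c)^2}{\tilde\sigma_c^2}=\sum_c n_c(1-\rho_c)\ \ge\ n(1-\rho).
\]
The inequalities $1-u\le-\log u\le(1-u)/u$, applied at $u=\rho_c$, now give $R\le\Lambda\le R/\rho$. Taking $v=\tilde\sigma^2$ in (\ref{comp}) gives $R\le W\le R/\rho$. Thus $1/\Lambda$ and $1/W$ both lie in $[\rho/R,\,1/R]$, and
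\begin{equation}\label{key}
\left|\frac1\Lambda-\frac1W\right|\ \le\ \frac{1-\rho}{R}\ \le\ \frac1n .
\end{equation}

\subsection{Parametric bootstrap LRT}\label{sec2.3}

The resampling scheme of Mondal and Kumar is the following.

\begin{Algorithm}\label{boot}
Given the data $\bm Y$, draw independent $Y_{ck}^*\sim N(0,S_c^2)$ for $k=1,\ldots,n_c$ and every cell $c$. Let $\lambda_{AB}^*$ be the statistic (\ref{lr}) of this sample.
\end{Algorithm}

Write $F_{\lambda_{AB}|H_{0AB}}$ for the distribution function of $\lambda_{AB}$ at any parameter point of $H_{0AB}$, and $F_{\lambda_{AB}^*|\bm Y}$ for that of $\lambda_{AB}^*$ given $\bm Y$.

\begin{theorem}\label{thm1}
There are constants $\delta_n\to0$, depending only on $a$, $b$ and $n=\min_{i,j}n_{ij}$, such that
\[
\sup_x\left|F_{\lambda_{AB}|H_{0AB}}(x)-F_{\lambda_{AB}^*|\bm Y}(x)\right|\le2\delta_n
\]
for every data set with positive sample variances. In particular, the left side tends to zero in probability as $\min_{i,j}n_{ij}\to\infty$.
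\end{theorem}

The last sentence is Theorem 1 of Mondal and Kumar (2026). The data $\bm Y$ need not satisfy $H_{0AB}$, the ratios of the cell sizes are unrestricted, and the variances may change with the cell sizes. The proof also allows $S_c^2$ in Algorithm \ref{boot} to be replaced by any positive function of the data.

\subsection{Multiple comparison test}\label{sec2.4}

Index the $q=ab(b-1)/2$ triples $(i,j_1,j_2)$ with $j_1<j_2$ by $r$. With $\bar Y_{.j}=a^{-1}\sum_i\bar Y_{ij}$, define coefficients $\ell_{rc}$ by
\[
\sum_c\ell_{rc}\bar Y_c=\bar Y_{ij_1}-\bar Y_{ij_2}-\bar Y_{.j_1}+\bar Y_{.j_2}.
\]
Each vector $\ell_r$ is nonzero and orthogonal to $L$. The MCT statistic is
\[
Q=\max_r\frac{\left|\sum_c\ell_{rc}\bar Y_c\right|}{\left(\sum_c\ell_{rc}^2S_c^2/n_c\right)^{1/2}},
\]
and $Q^*$ is the same function of the bootstrap sample.\footnote{The formula for $Q^*$ printed in Mondal and Kumar (2026) omits the absolute value and squares the standard error. We read these as misprints, since $Q^*$ is described there as the bootstrap version of $Q$.} Unlike $\lambda_{AB}$, this statistic in general has a null distribution that depends on the variances even in large samples. A direct coupling gives Theorem 2 of Mondal and Kumar.

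\begin{theorem}\label{thm2}
Let $F_{Q|H_{0AB}}$ be the null distribution function of $Q$ at the true variances, and $F_{Q^*|\bm Y}$ the distribution function of $Q^*$ given $\bm Y$. If $n\to\infty$, then
$\sup_x|F_{Q|H_{0AB}}(x)-F_{Q^*|\bm Y}(x)|\xrightarrow{P}0$.
\end{theorem}

\section{Testing for Simple and Treatment Effects}\label{sec3}

Let $L_0\subset L$ be the $b$-dimensional space of arrays that do not depend on $i$. Factor $A$ has no simple effects exactly when $(\mu_c)\in L_0$. The corresponding likelihood ratio $\lambda_S$ is given by (\ref{lik}) and (\ref{lr}) with $L_0$ in place of $L$. In the additive model, the absence of treatment effects of $A$ is the same hypothesis tested within $L$, and its likelihood ratio is $\lambda_A=\lambda_S/\lambda_{AB}$.

\begin{theorem}\label{thm3}
Theorem \ref{thm1} remains true for $\lambda_S$ and for $\lambda_A$, with the null hypothesis $(\mu_c)\in L_0$.
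\end{theorem}

\section{Conclusion}

The validity of the bootstrap LRT follows from two bounds on the logarithm, the monotonicity of weighted least squares in its weights, and the exact chi-square laws of normal samples. The $\chi^2_d$ approximation to $-2\log\lambda_{AB}$ is uniform over the entire null hypothesis, and the bootstrap samples from a point of that hypothesis. For this reason, even the consistency of the variances used for resampling plays no part in Theorem \ref{thm1}.

\appendix
\section{Appendix}

We use Slutsky's lemma and P\'olya's theorem (van der Vaart, 1998, Lemmas 2.8 and 2.11). The latter says that if distribution functions converge pointwise to a continuous distribution function, then they converge uniformly.

\subsection{Proof of Theorem \ref{thm1}}\label{app1}

Suppose $(\mu_c)\in L$, and let $X=D(\sigma^2)$, where $\sigma^2$ is the vector of true variances. Then $X$ is the squared distance from the standard normal vector $Z=(\sqrt{n_c}(\bar Y_c-\mu_c)/\sigma_c)$ to the subspace $\{(\sqrt{n_c}\,m_c/\sigma_c):m\in L\}$, which has codimension $d$. Hence $X\sim\chi_d^2$ exactly.

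Put $V_c=\hat\sigma_c^2/\sigma_c^2$. By (\ref{comp}), $X/W$ lies between $\min_cV_c$ and $\max_cV_c$. Multiplying (\ref{key}) by $X$, we obtain
\[
\left|\frac X\Lambda-1\right|\le\max_c|V_c-1|+\frac Xn .
\]
Since $n_cV_c\sim\chi^2_{n_c-1}$, we have $E(V_c-1)^2=(2n_c-1)/n_c^2\le2/n$. Therefore
\begin{equation}\label{L1}
E\left|\frac X\Lambda-1\right|\le\sqrt{\frac{2ab}{n}}+\frac dn .
\end{equation}

Let $K$ be the continuous distribution function of $\exp(-\chi_d^2/2)$, and define
\[
\delta_n=\sup\ \sup_x\left|P(\lambda_{AB}\le x)-K(x)\right|.
\]
The outer supremum is over all cell sizes with minimum $n$, all means in $L$, all positive variances and all choices of the root. For each $n$, pick a configuration that comes within $1/n$ of this supremum. Along this sequence $X\sim\chi^2_d$, and $X/\Lambda\to1$ in probability by (\ref{L1}). By Slutsky's lemma, $\lambda_{AB}=e^{-\Lambda/2}$ converges in distribution to $K$. By P\'olya's theorem, $\delta_n\to0$.

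Given $\bm Y$, the bootstrap sample follows model (\ref{model}) with the same cell sizes, means $0\in L$ and positive variances. So $F_{\lambda_{AB}^*|\bm Y}$ and $F_{\lambda_{AB}|H_{0AB}}$ are both within $\delta_n$ of $K$, and hence within $2\delta_n$ of each other. \qed

\subsection{Proof of Theorem \ref{thm2}}

Let $p_r$ be the unit vector in the direction of $(\ell_{rc}\sigma_c/\sqrt{n_c})_c$. Take new variables $\xi_c\sim N(0,1)$ and $T_c\sim\chi^2_{n_c-1}/(n_c-1)$, independent of one another and of $\bm Y$. For a positive vector $\kappa$ put
\[
h(\kappa)=\max_r\frac{\left|\sum_cp_{rc}\kappa_c\xi_c\right|}{\left(\sum_cp_{rc}^2\kappa_c^2T_c\right)^{1/2}},
\qquad M=\max_r|p_r^T\xi| .
\]
Given $\bm Y$, the variable $h(\kappa)$ has the null law of $Q$ if $\kappa_c=1$ for all $c$, and the law of $Q^*$ if $\kappa_c=S_c/\sigma_c$. For both choices,
\[
\varepsilon=\max_c\max\left\{|\kappa_c-1|,\ |\kappa_c\sqrt{T_c}-1|\right\}\xrightarrow{P}0 .
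\]
The $r$-th numerator is within $\varepsilon\|\xi\|$ of $|p_r^T\xi|$, and each denominator is within $\varepsilon$ of $1$. Thus $|h(\kappa)-M|\le4\varepsilon\|\xi\|$ when $\varepsilon\le1/2$, and $h(\kappa)-M\xrightarrow{P}0$.

Each $|p_r^T\xi|$ has density at most $1$, so $P(|M-x|\le\eta)\le2q\eta$ for all $x$ and all $\eta>0$. As $M$ is independent of $\bm Y$,
\[
E\sup_x\left|P(h(\kappa)\le x\mid\bm Y)-P(M\le x)\right|\le2q\eta+P(|h(\kappa)-M|>\eta).
\]
Letting $n\to\infty$ and then $\eta\to0$ shows that the left side tends to zero for both choices of $\kappa$. The triangle inequality completes the proof. \qed

\subsection{Proof of Theorem \ref{thm3}}

Section \ref{sec2.2} and Appendix \ref{app1} use only that $L$ is a proper linear subspace. They therefore apply to $\lambda_S$, with $d=(a-1)b$.

For $\lambda_A$, let $\Lambda_0$ and $X_0$ be the analogues of $\Lambda$ and $X$ for $L_0$. Take any sequence of configurations with means in $L_0$ and $n\to\infty$. Since $X$ and $X_0$ have fixed distributions, (\ref{L1}) gives $\Lambda-X\xrightarrow{P}0$ and $\Lambda_0-X_0\xrightarrow{P}0$. The variables $X_0$ and $X$ are the squared distances from $Z$ to two nested subspaces whose dimensions differ by $a-1$, so $X_0-X\sim\chi^2_{a-1}$. Hence $-2\log\lambda_A=\Lambda_0-\Lambda$ converges in distribution to $\chi^2_{a-1}$. Define $K$ and $\delta_n$ accordingly, and conclude as in Appendix \ref{app1}. \qed

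\subsection{The statistic computed by iteration}\label{app4}

Algorithm 1 of Mondal and Kumar (2026) updates the blocks $(\alpha_i)$, $(\zeta_j)$ and $(\sigma_c^2)$ in turn. Each is replaced by the unique maximizer of $l$ with the other two held fixed. We check, by the usual argument for coordinate ascent, that the computed values of (\ref{lr}) converge to its value at a root of (\ref{lik}).

One cycle is a continuous map $\Phi$ with $l(\Phi(\theta))\ge l(\theta)$. Equality holds only if no block moves, and then $\theta$ is a root. After each cycle the iterate satisfies the second part of (\ref{lik}). Since $l$ does not decrease and $\max_vl(m,v)\to-\infty$ as $\|m\|\to\infty$, the iterates stay in a compact set on which $v_c\ge\hat\sigma_c^2$. At an accumulation point $\theta$, both $l(\theta)$ and $l(\Phi(\theta))$ equal the limit of the log-likelihood values, so $\theta$ is a root. Finally, (\ref{lr}) equals $\exp\{l-l(\bar Y,\hat\sigma^2)\}$ at each iterate and at $\theta$, which gives the claimed convergence.

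The root need not be a global maximizer. Take $a=b=2$, equal cell sizes, all $\hat\sigma_c^2=1$, and $(\bar Y_{11},\bar Y_{12},\bar Y_{21},\bar Y_{22})=(2,-2,-2,2)$. The iteration starts from zero means and equal variances, and stops at $\tilde\mu=0$, where $\prod_c\tilde\sigma_c^2=625$. The array $m=(2,-2,-2,-6)\in L$ gives the product $65$, and hence a larger likelihood. This is why arbitrary roots were admitted in Section \ref{sec2.1}.

\begin{thebibliography}{99}

\bibitem{BD} Belloni, A. and Didier, G. (2008). On the Behrens--Fisher problem: a globally convergent algorithm and a finite-sample study of the Wald, LR and LM tests. {\it Annals of Statistics} 36, 2377--2408.

\bibitem{BS} Berndt, E. R. and Savin, N. E. (1977). Conflict among criteria for testing hypotheses in the multivariate linear regression model. {\it Econometrica} 45, 1263--1277.

\bibitem{BF} Bickel, P. J. and Freedman, D. A. (1981). Some asymptotic theory for the bootstrap. {\it Annals of Statistics} 9, 1196--1217.

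\bibitem{Br} Breusch, T. S. (1979). Conflict among criteria for testing hypotheses: extensions and comments. {\it Econometrica} 47, 203--207.

\bibitem{Dr} Drton, M. (2008). Multiple solutions to the likelihood equations in the Behrens--Fisher problem. {\it Statistics and Probability Letters} 78, 3288--3293. arXiv:0705.4516.

\bibitem{En} Engle, R. F. (1984). Wald, likelihood ratio, and Lagrange multiplier tests in econometrics. In {\it Handbook of Econometrics}, Vol. 2, Chapter 13. North-Holland.

\bibitem{Hs} Hsu, P. L. (1938). Contribution to the theory of ``Student's'' $t$-test as applied to the problem of two samples. {\it Statistical Research Memoirs} 2, 1--24.

\bibitem{MK} Mondal, A. and Kumar, S. (2026). Efficient tests for testing in two-way ANOVA under heteroscedasticity. arXiv:2602.23815.

\bibitem{Tu} Tuvaandorj, P. (2026). Bootstrap likelihood ratio tests: quotient geometry and conditional inference. arXiv:2611.37598.

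\bibitem{vdV} van der Vaart, A. W. (1998). {\it Asymptotic Statistics}. Cambridge University Press.

\bibitem{Xu} Xu, L.-W., Yang, F.-Q., Abula, A. and Qin, S. (2013). A parametric bootstrap approach for two-way ANOVA in presence of possible interactions with unequal variances. {\it Journal of Multivariate Analysis} 115, 172--180.

\end{thebibliography}

\end{document}
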